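# IDENTIFYING UTILITY AND PROBABILITY IN THE FRAMEWORK OF RISK QUANTIFIERS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ambiguous expected utility assesses an uncertain loss by passing it through a regret function and then through a risk quantifier. We ask how much of these two ingredients can be recovered from preferences over monetary outcomes, without objective lotteries, when regret may depend on the state. For strictly monotone preferences and regret functions with regularity comparable to that of convex functions, we show that any two representations differ by explicit exponential or projective transformations. We also give a necessary and sufficient condition for local uniqueness. For regret unbounded above and a law-invariant quantifier with the Lebesgue property on an atomless space, we determine exactly when the underlying probability measure is identified. Among such quantifiers that are continuous on $\mathcal L^2$, identification fails only for the expectation.

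**Keywords:** *risk quantification, regret, stochastic ambiguity, variational preferences, state-dependent utility, subjective probability, identification*

## 1 Preferences and their representations

An uncertain loss can be disliked because large losses hurt disproportionately, or because the probabilities attached to them are not trusted. Rockafellar [15] gives each reason its own place by assessing a loss $X$ through

$$\mathcal V(X)=\mathcal R(v(X)). \tag{1.1}$$

Here $v$ is a regret function, meaning a utility function reoriented toward losses, and $\mathcal R$ is a risk quantifier. A convex $\mathcal R$ stands, by duality, for a penalized worst case over probability measures. This yields the variational preferences of [12], with the maxmin preferences of [6] as the sublinear case. When outcomes are compared with a random benchmark, as [15] also proposes, $v$ depends on the state. A new risk quantifier is then derived as $\min_C\{C+\mathcal V(X-C)\}$, extending the optimized certainty equivalent of [2].

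All this presumes that $v$ and $\mathcal R$ have separate meanings. Yet behavior reveals only the ordering induced by $\mathcal V$, and there are two familiar warnings. First,

$$E_P[v(X)]=E_{P'}\Big[v(X)\frac{dP}{dP'}\Big], \tag{1.2}$$

so under expected utility any probability can be traded for any equivalent one once utility depends on the state [8, 17]. Second, the ambiguity-averse criterion $\log E_P[\exp v(X)]$ orders losses just as the ambiguity-neutral criterion $E_P[\exp v(X)]$ does [18]. Are these isolated accidents, or is the decomposition (1.1) generally arbitrary?

Hill [7] and Mononen [14] showed that ambiguity can overcome the first difficulty. Mononen obtains identification for a very broad class of models under a full-dimensionality condition. Both work with lottery-valued acts, and lotteries fix utility in each state up to an affine change from the outset. Chew and Wang [5] treat rank-dependent preferences, and Liebrich [10] studies uniqueness of the reference measure of a given law-invariant functional. Without state dependence, questions of this kind belong to the theory of scale types and functional equations [1, 11], and we claim nothing new for that case.

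Here there are no lotteries, and both $v$ and $\mathcal R$ are unknown. Section 2 determines how a second regret function can be related to the first, assuming strict monotonicity and a mild regularity of regret. It also shows that local uniqueness fails exactly when $\mathcal R$ has one of two special invariances. Section 3 turns to law-invariant quantifiers with the Lebesgue property on atomless spaces, with regret unbounded above. It finds all the cases in which the probability measure is not identified, and they include an unexpected periodic family. Section 4 shows that among $\mathcal L^2$-continuous quantifiers the only such case is (1.2).

Fix a probability space $(\Omega,\mathcal F,P_0)$ having an event of probability strictly between 0 and 1. The measure $P_0$ serves only to specify the null sets, and $\|\cdot\|$ is the norm of $\mathcal L^\infty$. A *risk quantifier* will be a functional $\mathcal R:\mathcal L^\infty\to\mathbb R$ with

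$$\begin{array}{ll}(R1)&\mathcal R(Z)\le\mathcal R(Z')\ \text{ when } Z\le Z',\\ (R2)&\mathcal R(0)=0,\quad \mathcal R(Z+C)=\mathcal R(Z)+C\ \text{ for constants } C.\end{array}$$

Such a functional is Lipschitz with constant 1. Convexity is not required, so the dual-self variational preferences of [4] are covered too.

Losses lie in an open interval $T$, and $\mathcal X$ is the set of random variables with values in some compact subset of $T$. A *regret function* is a function $v(x,\omega)$ on $T\times\Omega$ satisfying (v1) below. The other two conditions will be invoked when needed.

- (v1) $v$ is continuous and strictly increasing in $x$, and $v(x,\cdot)$ is bounded and measurable for each $x$.
- (v2) $v$ is locally Lipschitz in $x$, with a right derivative $v'>0$. On compact subintervals of $T$, $\log v'(\cdot,\omega)$ is bounded and of bounded variation, uniformly in $\omega$.
- (v3) $\inf_\omega v(x,\omega)\to\infty$ as $x\to\sup T$.

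Condition (v2) allows kinks. It holds for convex $v$ whose slopes are locally bounded away from 0 and $\infty$, uniformly in $\omega$. Condition (v3) follows from the normalization $v(x)\ge x$ of [15] when $T=\mathbb R$.

We write $v(X)$ for $\omega\mapsto v(X(\omega),\omega)$. A *model* is a pair $(v,\mathcal R)$, and two models are *equivalent* if their functionals (1.1) order $\mathcal X$ in the same way. A model is *strict* if $\mathcal V(X)<\mathcal V(X')$ whenever $X\le X'$ and $X\ne X'$. Finally, put

$$e_\theta(z)=\frac{e^{\theta z}-1}{\theta},\qquad e_0(z)=z. \tag{1.3}$$

## 2 How far is utility identified?

In this section $0\in T$ and models are *normalized* by $v(0,\omega)=0$. This costs nothing. One can subtract $b=v(0,\cdot)$ from $v$ and replace $\mathcal R$ by $\mathcal R(b+\cdot)-\mathcal R(b)$. Any other point of $T$ could serve as the origin in the same way.

Each model provides a way of changing losses that preserves their ordering, namely adding a constant to regret in every state. Two equivalent models provide two such ways, and we will study what they generate together.

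Adjoin to $\Omega$ an extra point $*$, where the value of $\mathcal R$ will be recorded. For a given $\varepsilon>0$, a *field* is a function $f(z,\omega)$ on $(-\varepsilon,\varepsilon)\times(\Omega\cup\{*\})$ that is measurable in $\omega$ and infinitely differentiable in $z$, with $f$ and each of its $z$-derivatives bounded. Primes denote $z$-derivatives, and $f_*=f(\cdot,*)$. Fields that agree outside a null subset of $\Omega$ are identified. A field is a *symmetry* of $\mathcal R$ if

$$\mathcal R(Z+sf(Z))=\mathcal R(Z)+sf_*(\mathcal R(Z))+o(s)\quad\text{as } s\to0,\ \text{ whenever } \|Z\|<\varepsilon. \tag{2.1}$$

By a *constant* field we mean one that depends on neither $z$ nor $\omega$. Constants are symmetries by (R2), and a symmetry that is constant on $\Omega$ has the same value at $*$.

A transformation $\Psi(z,\omega)$ *commutes* with $\mathcal R$ if $\mathcal R(\Psi(Z))=\Psi_*(\mathcal R(Z))$ wherever it is defined. This property is preserved under composition. The *flow* of a field is obtained by solving $\dot z=f(z,\omega)$ separately in each state.

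**Lemma 1.** *The flow of a symmetry commutes with $\mathcal R$ as long as it stays in the ball $\|Z\|<\varepsilon$. The symmetries form a linear space that is closed under the bracket $[f,h]=fh'-f'h$. In particular, $f'=[1,f]$ is a symmetry whenever $f$ is.*

**Proof.** Along the flow, $Z(s+t)=Z(s)+tf(Z(s))+O(t^2)$ in $\mathcal L^\infty$. By (2.1) and the Lipschitz property, $r(s)=\mathcal R(Z(s))$ solves $\dot r=f_*(r)$. This proves the first claim.

Following the flows of $f$ and $h$ for times $as$ and $bs$ moves $z$ to $z+s(af+bh)+O(s^2)$. Their commutator, with times $\sqrt s$, moves $z$ to $z\pm s[f,h]+O(s^{3/2})$, with either sign available according to the order. These expansions are uniform in the state, and the transformations commute with $\mathcal R$. The Lipschitz property then gives (2.1) for $af+bh$ and for $[f,h]$. □

The next fact is the source of all the rigidity in this section. Let $W(f_1,f_2,f_3)$ be the Wronskian, that is, the determinant with rows $(f_1^{(j)},f_2^{(j)},f_3^{(j)})$ for $j=0,1,2$. The algebraic identity (2.2) is known from the theory of vector fields on the line, cf. [9]. What matters here is its combination with monotonicity.

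**Lemma 2.** *Suppose $\mathcal R$ is strictly monotone on the ball $\|Z\|<\varepsilon$, and let $Z$ range over that ball.*

*(a) If $h\ge0$ is a symmetry and $h_*(\mathcal R(Z))=0$, then $h(Z)=0$.*

*(b) If a field $f$ has $f(Z)=f_*(\mathcal R(Z))$ for every $Z$, then $f$ is constant.*

*(c) The Wronskian of any three symmetries is constant.*

**Proof.** In (a), the flow of $h$ leaves $\mathcal R(Z)$ fixed. It lowers $Z$ nowhere and raises it wherever $h(Z)>0$. By strict monotonicity that set is null.

In (b), taking $Z$ to be a rational constant shows that $f(\cdot,\omega)=f_*$ for almost every $\omega$. Taking $Z$ with two values $z,z'$, each of positive probability, then gives $f_*(z)=f_*(\mathcal R(Z))=f_*(z')$.

For (c), let $W=W(f_1,f_2,f_3)$. We claim that for every field $h$,

$$\sum_{\rm cyclic}[f_1,[[f_2,f_3],h]]=-2Wh. \tag{2.2}$$

With $u_1=[f_2,f_3]$, the first summand is $f_1u_1h''-f_1'u_1h'+(f_1'u_1'-f_1u_1'')h$. The cyclic sums of $f_1u_1$ and $f_1'u_1$ are determinants with a repeated row, so they vanish. The cyclic sums of $f_1'u_1'$ and $f_1u_1''$ are $-W$ and $W$. This verifies (2.2).

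By Lemma 1, multiplication by $W$ therefore maps symmetries to symmetries. Hence $W$ and $W^2$ are symmetries, and so is $(W-c)^2$ for any number $c$. Given $Z$, choose $c=W_*(\mathcal R(Z))$. Then (a) gives $W(Z)=W_*(\mathcal R(Z))$, and (b) applies. □

Now let $(v,\mathcal R)$ and $(w,\mathcal S)$ be equivalent normalized models satisfying (v2). Define $\phi$ and $g$ on the range of $v(\cdot,\omega)$ by

$$\phi(v(x,\omega),\omega)=w(x,\omega),\qquad g(v(x,\omega),\omega)=\frac{v'(x,\omega)}{w'(x,\omega)}. \tag{2.3}$$

Thus $g=1/\phi'$, and $g$ is right continuous.

Choose $\varepsilon$ so that $[-3\varepsilon,3\varepsilon]$ lies, in every state, in the image under $v$ of one fixed compact subinterval of $T$. On $[-3\varepsilon,3\varepsilon]$ the functions $\phi(\cdot,\omega)$ are uniformly bi-Lipschitz, and the functions $g(\cdot,\omega)$ have uniformly bounded variation.

For numbers $t$ in this interval, put $\phi_*(t)=\mathcal S(\phi(t,\cdot))$. By (R1) and (R2), $\phi_*$ is also increasing and bi-Lipschitz. Put $g_*=1/\phi_*'$, defined almost everywhere. Since $\mathcal R$ is indifferent between $Z$ and the constant $\mathcal R(Z)$, equivalence gives

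$$\mathcal S(\phi(Z))=\phi_*(\mathcal R(Z))\quad\text{for }\|Z\|\le3\varepsilon. \tag{2.4}$$

We do not yet know that $g$ is smooth, so we mollify it.

**Lemma 3.** *For every smooth $\eta$ with compact support in $(-\varepsilon,\varepsilon)$, the field $f(z,\omega)=\int\eta(t)g(z+t,\omega)\,dt$ is a symmetry of $\mathcal R$.*

**Proof.** Let $\psi_s(z)=\phi^{-1}(\phi(z)+s)$ in each state, including $*$. For small $s$ this commutes with $\mathcal R$, by (2.4) and (R2) for $\mathcal S$. So does $z\mapsto\psi_s(z+t)-t$. In each $\omega\in\Omega$,

$$\psi_s(z)-z=\int_0^s g(\psi_\sigma(z))\,d\sigma .$$

Fix $Z$ with $\|Z\|<\varepsilon$, and let $r=\mathcal R(Z)$. Take a small mesh $\delta$ and an offset $\tau\in[0,\delta)$, and put $t_k=\tau+k\delta$. Compose the finitely many nontrivial maps

$$z\mapsto\psi_{s\delta\eta(t_k)}(z+t_k)-t_k .$$

The composition commutes with $\mathcal R$, and all intermediate displacements are $O(s)$, uniformly in the state.

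For small $s$, the total displacement of $Z(\omega)$ is $s\sum_k\delta\eta(t_k)\bar g_k$. Here $\bar g_k$ is an average of values of $g(\cdot,\omega)$ at points within $\delta/2$ of $Z(\omega)+t_k$. By the bound on variation, this Riemann sum differs from $f(Z(\omega),\omega)$ by at most $M\delta$, with $M$ independent of $\omega$, $\tau$ and $\delta$.

For almost every $\tau$, the function $\phi_*$ is differentiable at all the relevant points $r+t_k$. The displacement of $r$ is then $s\Sigma(\tau)+o(s)$, where

$$\Sigma(\tau)=\sum_k\delta\eta(t_k)g_*(r+t_k).$$

Consequently, as $s\to0$, every limit point of $[\mathcal R(Z+sf(Z))-r]/s$ lies within $M\delta$ of $\Sigma(\tau)$, for almost every $\tau$. The average of $\Sigma$ over $[0,\delta)$ is $f_*(r)$. Averaging and letting $\delta\to0$ gives (2.1). □

These facts reduce an arbitrary change of utility to at most three parameters per state.

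**Theorem 1: the possible changes of utility.** *Let $(v,\mathcal R)$ and $(w,\mathcal S)$ be equivalent, strict, normalized models, with $v$ and $w$ satisfying (v2). Then one of the following formulas holds for almost every $\omega$ and all $x\in T$.*

*(a) For measurable functions $\beta>0$, $\lambda$ and $\mu$,*

$$e_{\mu(\omega)}\big(w(x,\omega)\big)=\beta(\omega)\,e_{\lambda(\omega)}\big(v(x,\omega)\big). \tag{2.5}$$

*(b) For constants $a$ and $\nu>0$ and measurable functions $c_+$ and $c_-$,*

$$\frac{v'(x,\omega)}{w'(x,\omega)}=a+c_+(\omega)e^{\nu v(x,\omega)}+c_-(\omega)e^{-\nu v(x,\omega)}. \tag{2.6}$$

*If $\mathcal R$ is convex, then (a) holds. In either case, $w(\cdot,\omega)$ is a real-analytic function of $v(\cdot,\omega)$ for almost every $\omega$.*

**Proof.** Strictness makes $\mathcal R$ strictly monotone on the ball $\|Z\|<\varepsilon$. Lemma 3 supplies symmetries $f_j$ that converge to $g$ in $L^1(-\varepsilon,\varepsilon)$ in every state. There are two cases.

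*Case A: $W(1,f,h)=f'h''-f''h'$ vanishes for all symmetries $f,h$.* Taking $h=f'$ gives $f'f'''=(f'')^2$. In almost every state, and at $*$, the ratio $f''/f'$ is therefore locally constant where $f'\neq0$. An exponential cannot tend to 0 at a finite point, so

$$f'(z,\omega)=c(\omega)e^{-\lambda(\omega)z}. \tag{2.7}$$

Since $W(1,f_i,f_j)=0$, one exponent $\lambda(\omega)$ serves for all the $f_j$. In the limit,

$$g(z,\omega)=a(\omega)+c(\omega)e_{-\lambda(\omega)}(z)\quad\text{for }|z|<\varepsilon. \tag{2.8}$$

*Case B: $W(1,f,h)$ is a nonzero constant for some symmetries $f,h$.* For any symmetry $p$, solve for the combination of $1,f,h$ that matches $p,p',p''$ at a given point. By Cramer's rule the coefficients are ratios of Wronskians, so they are constant by Lemma 2(c). Thus $1,f,h$ is a basis for the symmetries. A symmetry is determined by its *jet* $(p_*(0),p_*'(0),p_*''(0))$, which can be prescribed freely. Moreover, only constant symmetries have $p'=0$.

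Expanding $f'$ and $h'$ in this basis and differentiating, we find that the vector $(f',h')$ satisfies a linear differential equation with a constant $2\times2$ matrix. That matrix has trace 0, because $f'h''-f''h'$ is a nonzero constant. Its square is then a multiple $\kappa$ of the identity. Hence every symmetry satisfies $p'''=\kappa p'$.

We show that $\kappa>0$. Let $p$ have jet $(0,0,1)$. The symmetry $p''-\kappa p$ has derivative 0, so it equals 1. The symmetry

$$[p',p]-p=(p')^2-2p-\kappa p^2$$

then has derivative 0 as well, so it equals 0.

If $\kappa\le0$, the equation $(p')^2=p(2+\kappa p)$ forces $p\ge0$. Lemma 2(a) then gives $p(Z)=0$ for every small $Z$ with $\mathcal R(Z)=0$. The choice $Z=0$ shows that $p$ has jet $(0,0,1)$ in almost every state. Hence $p(z,\omega)>0$ for small $z\ne0$, uniformly in $\omega$. The choice $Z=Z_1-\mathcal R(Z_1)$, with $Z_1$ small and nonconstant, now yields a contradiction.

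So $\kappa=\nu^2$ with $\nu>0$. Let $p_\pm$ be the symmetries with jets $(1,\pm\nu,\nu^2)$. Then $p_\pm'\mp\nu p_\pm$ has zero jet, so $p_\pm(z,\omega)=p_\pm(0,\omega)e^{\pm\nu z}$. The fields $1,p_+,p_-$ form a basis. The coefficients of $f_j$ in this basis converge, as is seen at $*$. Therefore, with $a$ constant,

$$g(z,\omega)=a+c_+(\omega)e^{\nu z}+c_-(\omega)e^{-\nu z}\quad\text{for }|z|<\varepsilon. \tag{2.9}$$

*Convexity excludes Case B.* Let $\Lambda$ be a subgradient of $\mathcal R$ at a point $Z$ of the ball, so $\Lambda$ is a continuous linear functional on $\mathcal L^\infty$ with $\Lambda(1)=1$. For $H\ge0$, $H\neq 0$, and small $t>0$, we have $\mathcal R(Z)>\mathcal R(Z-tH)\ge\mathcal R(Z)-t\Lambda(H)$. Thus $\Lambda(H)>0$.

Put $Y=p_+(Z)$ and $y=(p_+)_*(\mathcal R(Z))$. The subgradient inequality along the flow of $p_+$ reads

$$sy+\tfrac12\nu s^2y^2\ge s\Lambda(Y)+\tfrac12\nu s^2\Lambda(Y^2)+O(s^3).$$

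Hence $\Lambda(Y)=y$ and $\Lambda((Y-y)^2)\le0$, so $Y=y$. Lemma 2(b) would then make $p_+$ constant, which it is not.

*Passage to all of $T$.* The argument applies with any $x\in T$ as the origin. It produces an open interval $T_x\ni x$, independent of $\omega$, such that $g(\cdot,\omega)$ is analytic on $v(T_x,\omega)$ for almost every $\omega$. Countably many of these intervals cover $T$. So $g(\cdot,\omega)$ is analytic on its whole domain, and (2.8) or (2.9) persists there.

Formula (2.9) is (2.6). In (2.8), substitute $y=e_\lambda(z)$ and put $\mu=c+\lambda a$. Then $d\phi/dy=1/(a+\mu y)$, which integrates to (2.5) with $\beta=1/a$. □

Theorem 1 restricts the form of a second representation. Whether one exists depends only on $\mathcal R$, at least locally.

**Theorem 2: criterion for uniqueness.** *For a strict normalized model $(v,\mathcal R)$ satisfying (v2), the following are equivalent.*

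*(a) With losses restricted to some open interval $T'$, where $0\in T'\subset T$, there is an equivalent normalized model $(w,\mathcal S)$ satisfying (v2) in which $w$ is not a constant multiple of $v$.*

*(b) For some $\varepsilon>0$, the quantifier $\mathcal R$ has a nonconstant symmetry of one of the forms*

$$c(\omega)e^{-\lambda(\omega)z}\qquad\text{or}\qquad z-b(\omega). \tag{2.10}$$

*If (b) fails, then every equivalent normalized model satisfying (v2) has, for a single constant $\beta>0$,*

$$w=\beta v,\qquad \mathcal S(w(X))=\beta\,\mathcal R(v(X))\ \text{ for all }X\in\mathcal X. \tag{2.11}$$

**Proof.** Assume (a). By analyticity, $g$ is not constant near $z=0$, so Lemma 3 gives a nonconstant symmetry $f$. In Case B above, $p_+$ has the required form. In Case A, $f'$ has the form (2.7), and we are done unless $f'$ is constant. If that constant is nonzero, a multiple of $f$ is $z-b(\omega)$. If it is zero, $f$ itself has the first form in (2.10), with $\lambda=0$.

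Conversely, let $f$ be a nonconstant symmetry that is analytic in $z$. Choose $\delta>0$ so that $g=1+\delta f\ge\frac12$, and let $\phi(z,\omega)=\int_0^z d\zeta/g(\zeta,\omega)$. For $Y$ near 0, define

$$\mathcal S_0(Y)=\phi_*(\mathcal R(\phi^{-1}(Y))).$$

This functional is monotone. Since $s\mapsto\phi^{-1}(Y+s)$ is the flow of $g$, Lemma 1 shows that it satisfies (R2) near 0. On a small enough ball $B$ we therefore have $\mathcal S_0(Y)\le\mathcal S_0(Y')+\operatorname{ess\,sup}(Y-Y')$. It follows that

$$\mathcal S(Y)=\inf_{Y'\in B}\{\mathcal S_0(Y')+\operatorname{ess\,sup}(Y-Y')\}$$

is a risk quantifier agreeing with $\mathcal S_0$ on $B$. With $w=\phi(v)$ and $T'$ small, this gives (a).

If (b) fails, taking $T'=T$ gives $w=\beta v$. Equivalence makes $\mathcal S(w(X))$ an increasing function of $\mathcal R(v(X))$. By (R2), that function has slope $\beta$ near every point of the interval on which it is defined. It vanishes at 0, so (2.11) follows. □

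The invariances in (2.10) have direct interpretations.

- The field $z-b$ says that $\mathcal R$ is locally positively homogeneous about the center $b$, as in the maxmin model.
- The field $c(\omega)$ says that $\mathcal R$ is affine in the direction $c$, so that some bet carries no ambiguity. This is the kind of obstruction that full dimensionality removes in [14].
- The field $e^{-\lambda z}$ is a symmetry of $\lambda^{-1}\log\sup_{P\in\mathcal P}E_P[e^{\lambda Z}]$, the entropic criterion for misspecified models studied in [3].

The theorem says that nothing essentially different can interfere with uniqueness.

Alternative (b) of Theorem 1 does occur without convexity. On three states, define $r=\mathcal R(z_1,z_2,z_3)$ by

$$\frac2{e^r+e^{z_3}}=\frac1{e^{z_1}+e^{z_3}}+\frac1{e^{z_2}+e^{z_3}}.$$

This is a risk quantifier, and it is strictly monotone near any point with $z_1\ne z_2$. The equation says that $e^{z_1},e^{z_2},e^r,-e^{z_3}$ have cross ratio $-1$, so it is preserved by projective transformations of these four numbers. Hence $\pm\cosh z$ is a symmetry, with the minus sign in the third state. After recentering at such a point, the construction in the last proof gives a pair satisfying (2.6) but not (2.5).

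With finitely many states, the criterion can be checked by differentiation.

**Corollary: a second-order test.** *In Theorem 2, suppose that $\Omega$ consists of $n$ nonnull states and that $\mathcal R$ is $C^2$ near 0, with positive gradient $q(Z)$. Regard*

$$A(Z)=\operatorname{diag}(q(Z))^{-1}\nabla^2\mathcal R(Z)$$

*as an operator on $\mathbb R^n$ modulo constants. Then (2.11) holds unless some one real number is an eigenvalue of $A(Z)$ for all $Z$ near 0.*

**Proof.** A symmetry satisfies $q(Z)\cdot f(Z)=f_*(\mathcal R(Z))$. Differentiating gives $A(Z)f(Z)=-f'(Z)$ modulo constants.

Suppose $f$ is a nonconstant symmetry as in (2.10). In the first form, applying a polynomial in $d/dz$ lets us assume that $\lambda$ does not depend on the state, and then $A(Z)f(Z)=\lambda f(Z)$. In the second form, $A(Z)f(Z)=0$. In both cases $f(Z)$ is a nonconstant vector for a dense set of $Z$, and continuity finishes the proof. □

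For two states, write $\mathcal R=z_2+h(z_1-z_2)$. The eigenvalue is $h''/(h'(1-h'))$. It is constant near 0 only if $\mathcal R$ is locally an expectation or of log-exponential form.

## 3 How far is probability identified?

Many quantifiers are built on a nominal probability measure, as with superquantiles or divergence penalties. We now ask whether that measure is revealed by the preferences. Neither strictness, normalization nor (v2) is needed here, and the argument is independent of Section 2.

Let $P_0$ be atomless, and let $P$ and $P'$ denote probability measures equivalent to it. A quantifier is *law-invariant under $P$* if its value depends only on the $P$-distribution of its argument. It has the *Lebesgue property* if it is continuous along uniformly bounded, almost surely convergent sequences.

Consider a model $(v,\mathcal R)$ satisfying (v3), with $\mathcal R$ law-invariant under $P$. We say that $P$ is *identified* if there is no equivalent model $(w,\mathcal S)$ satisfying (v3) with $\mathcal S$ law-invariant under some $P'\ne P$.

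Identification fails for the entropic quantifiers

$$\mathcal E_\theta(Z)=e_\theta^{-1}\big(E_P[e_\theta(Z)]\big),\qquad\theta\in\mathbb R,$$

since they merely express expected utility. But the true class of exceptions is larger. Call $\mathcal R$ *exponentially periodic* if there are $\theta\ne0$ and $d>0$ such that $\mathcal R(Z)$ depends on $Z$ only through the numbers $E_P[\ell(Z)]$, where $\ell$ ranges over the continuous functions with

$$\ell(z+d)=e^{\theta d}\ell(z)\quad\text{for all }z. \tag{3.1}$$

Every $\mathcal E_\theta$ with $\theta\neq0$ has this property.

The proof below uses a space of test functions that plays the role of Machina's local utility functions [13], without any differentiability. It also uses the Krein–Šmulian theorem [16, IV.6.4]: a convex set in the dual of a Fréchet space is weak* closed if its intersection with the polar of every neighborhood of 0 is weak* closed.

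**Theorem 3: identification of probability.** *Let $P_0$ be atomless, let $v$ satisfy (v3), and let $\mathcal R$ be law-invariant under $P$ with the Lebesgue property. Then $P$ fails to be identified if and only if $\mathcal R=E_P$ or $\mathcal R$ is exponentially periodic.*

**Proof.** If $\mathcal R=E_P$, apply (1.2) with a two-valued density. If $\mathcal R$ is exponentially periodic, take an event $A$ with $0<P(A)<1$ and put

$$b=d\,1_A,\qquad w=v+b,\qquad \mathcal S(Y)=\mathcal R(Y-b)-\mathcal R(-b),\qquad \frac{dP'}{dP}=\frac{e^{-\theta b}}{E_P[e^{-\theta b}]}.$$

The two models are equivalent. For $\ell$ as in (3.1), we have $E_P[\ell(Y-b)]=E_P[e^{-\theta b}]\,E_{P'}[\ell(Y)]$. Thus $\mathcal S$ is law-invariant under $P'\ne P$.

For the converse, let $(w,\mathcal S)$ be an equivalent model satisfying (v3), law-invariant under $P'\ne P$.

*Step 1: a space of test functions.* Write $R(m)$ for the value of $\mathcal R$ at a variable with $P$-distribution $m$. By quantile coupling and the Lebesgue property, $R$ is weakly continuous on distributions supported in any fixed compact set.

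Fix $x_0\in T$, and let $z_0=\sup_\omega v(x_0,\omega)$ and $K=[z_0,\infty)$. By (v3), every bounded $Z\ge z_0$ equals $v(X)$ for some $X\in\mathcal X$. Let $\mathcal M$ be the space of signed measures with compact support in $K$. It is the dual of the Fréchet space $C(K)$.

For nonnegative $m,m'\in\mathcal M$ of equal mass, write $m\approx m'$ if

$$R(m_0+tm)=R(m_0+tm')$$

whenever $t\ge0$, $m_0\in\mathcal M$ is nonnegative, and the total mass is 1. This is an equivalence relation. It is compatible with addition and with nonnegative multiples, and it is preserved under weak limits with supports in a fixed compact set.

It also admits cancellation. If $m+m_1\approx m'+m_1$, then exchanging one copy at a time gives $jm+m_1\approx jm'+m_1$. Dividing by $j$ and letting $j\to\infty$ yields $m\approx m'$.

Therefore $N=\{m-m'\mid m\approx m'\}$ is a linear space, and nonnegative $m,m'$ satisfy $m\approx m'$ exactly when $m-m'\in N$.

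The space $N$ contains the weak* limit of any of its sequences with bounded total variation and supports in a fixed compact set. To see this, pass to a subsequence along which the positive and negative parts converge. Polars of neighborhoods in $C(K)$ are metrizable and have such bounds, so $N$ is weak* closed by the Krein–Šmulian theorem.

Let $L\subset C(K)$ be the annihilator of $N$. By the bipolar theorem, probability measures $m,m'\in\mathcal M$ satisfy

$$\int U\,dm=\int U\,dm'\ \text{ for all }U\in L\quad\Longrightarrow\quad R(m)=R(m'). \tag{3.2}$$

In particular, $L$ contains a nonconstant function. Note also that, by (R2), a relation $m\approx m'$ survives shifting both measures to the left, provided their supports stay in $K$.

*Step 2: exchanging outcomes between states.* Put $\rho=dP'/dP$, and define $\chi_\omega$ by $\chi_\omega(w(x,\omega))=v(x,\omega)$. By (v3), there is $y_0$ such that every $\chi_\omega$ is defined on $[y_0,\infty)$ and maps it into $K$. These functions are continuous and strictly increasing, tend to infinity, and are locally bounded uniformly in $\omega$.

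Call $(\rho(\omega),\chi_\omega)$ the *type* of $\omega$. Types lie in the separable metrizable space $(0,\infty)\times C[y_0,\infty)$. So almost every state has its type in the support of the distribution of types. Since $P'\ne P$, we can choose two such types $(\rho_1,\chi_1)$ and $(\rho_2,\chi_2)$ with $\rho_1\ne\rho_2$.

Take disjoint events $A_1^j,A_2^j$ with $P'(A_1^j)=P'(A_2^j)=\varepsilon_j\downarrow0$, on which the types converge uniformly to these two. Fix $y,y'\ge y_0$. Let $X$ have $w(X)=y$ on $A_1^j$ and $w(X)=y'$ on $A_2^j$. Let $X'$ have these values exchanged and agree with $X$ elsewhere. Law invariance of $\mathcal S$ makes $X$ and $X'$ indifferent.

Let $m_j$ and $m_j'$ be the parts of the $P$-distributions of $v(X)$ and $v(X')$ contributed by $A_1^j\cup A_2^j$. The remaining part can be any nonnegative $m_0\in\mathcal M$ of the right mass, because $P$ is atomless. Thus $R(m_0+m_j)=R(m_0+m_j')$. Repeating the exchange, we get

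$$R(m_0+lm_j)=R(m_0+lm_j')$$

for every integer $l\ge1$ and nonnegative $m_0$ giving total mass 1.

Let $j\to\infty$ with $l\varepsilon_j\to t$, rounding $l$ down and placing the vanishing deficit of mass at $z_0$. We obtain

$$\rho_1^{-1}\delta_{\chi_1(y)}+\rho_2^{-1}\delta_{\chi_2(y')}\approx\rho_1^{-1}\delta_{\chi_1(y')}+\rho_2^{-1}\delta_{\chi_2(y)}.$$

Set $k=\rho_1/\rho_2$, $z_1=\chi_1(y_0)$ and $\psi=\chi_2\circ\chi_1^{-1}$. Shifting to the left, we conclude that for all $U\in L$ and $t\ge0$,

$$U(z-t)-kU(\psi(z)-t)\ \text{ does not depend on } z, \tag{3.3}$$

as long as $z\ge z_1$ and both arguments lie in $K$. Interchanging the two types replaces $(\psi,k)$ by $(\psi^{-1},1/k)$.

*Step 3: the case where $\psi(z)=z+d$ for all large $z$.* We may assume $d\ge0$. Taking $t$ large in (3.3) shows that $U(y)-kU(y+d)$ is constant on $K$. Since $k\ne1$, subtracting a constant from $U$ makes this expression zero.

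The value $d=0$ would force every $U\in L$ to be constant, so $d>0$. Each $U\in L$ is thus a constant plus the restriction of a function satisfying (3.1), with $e^{\theta d}=1/k\neq 1$. By (3.2), $\mathcal R$ has the defining property of exponential periodicity on variables $Z\ge z_0$. The class (3.1) is translation invariant, so (R2) extends this to all $Z$.

*Step 4: the case where $d(z)=\psi(z)-z$ is not eventually constant.* There are then compact intervals $J$, arbitrarily far to the right, on which $d$ is nonconstant and does not vanish. After interchanging the types if necessary, we may assume $d>0$ on such intervals.

Fix $\delta>0$. Let $V$ be a finite sum of functions $\int\eta(s)U(\cdot-s)\,ds$, with $U\in L$ and $\eta$ smooth and supported in $(0,\delta)$. Let $u=V'$ on $(z_0+\delta,\infty)$. The function $V$ inherits (3.3) on this half-line. At any interior point $z$ of $J$ where the monotone function $\psi$ is differentiable, we therefore have

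$$u(y)=k\psi'(z)\,u(y+d(z))\quad\text{for }z_0+\delta<y<\min J. \tag{3.4}$$

Suppose $u(y_1)\ne0$. Take $J$ to the right of $y_1$, and put $\theta=u'(y_1)/u(y_1)$. Equation (3.4) and its derivative in $y$ give $u'=\theta u$ at $y_1+d(z)$, for a dense set of $z\in J$. By continuity, $u'=\theta u$ on the nondegenerate interval $y_1+d(J)$. Now apply (3.4) at a point $z$ with $d(z)$ interior to $d(J)$. It shows that $u'=\theta u$ near $y_1$.

Thus $u'/u$ is locally constant where $u\neq0$, and $u$ is a multiple of $e^{\theta y}$ on the whole half-line. Since sums were allowed in $V$, the same $\theta$ serves for all of them. Letting $\eta$ approach a point mass and $\delta\to0$, we get $L\subset\operatorname{span}\{1,e_\theta\}$.

By (3.2), each $Z\ge z_0$ has the same risk as the constant $\mathcal E_\theta(Z)$. Hence $\mathcal R=\mathcal E_\theta$, which is either $E_P$ or exponentially periodic. □

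The periodic family contains convex quantifiers that are not entropic. The function $\ell(z)=\frac14e^z(3+\cos z)$ is increasing and strictly convex, with $\ell(0)=\ell'(0)=1$. Its optimized certainty equivalent

$$\mathcal R(Z)=\min_C\{C+E_P[\ell(Z-C)]-1\} \tag{3.5}$$

has the Lebesgue property and is exponentially periodic, with $\theta=1$ and $d=2\pi$. As $P(A)\to0$, the ratio $\mathcal R(z1_A)/P(A)$ tends to $\ell(z)-1$. For $\mathcal E_\theta$ the limit would be $e_\theta(z)$, so (3.5) is not entropic.

## 4 Expected utility versus ambiguous utility

The quantifiers in [15] are defined on $\mathcal L^2$. If such a quantifier is convex, lower semicontinuous and finite, then it is continuous. Continuity of this kind eliminates the periodic exceptions altogether.

**Theorem 4: identification in $\mathcal L^p$.** *Let $P_0$ be atomless and let $v$ satisfy (v3). Let $\mathcal R$ be law-invariant under $P$ and continuous in the norm of $\mathcal L^p(P)$ for some $p\in[1,\infty)$.*

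*(a) The measure $P$ is identified if and only if $\mathcal R\ne E_P$.*

*(b) Suppose also that $\mathcal R\neq E_P$ is convex, the model is strict, and $v$ satisfies (v2). Let $(w,\mathcal S)$ be an equivalent model satisfying (v2) and (v3), with $\mathcal S$ law-invariant under some $P'$. Then $P'=P$, and there is a single function $\phi$ such that $w(x,\omega)=\phi(v(x,\omega))$ for almost every $\omega$ and all $x$.*

**Proof.** The Lebesgue property follows from dominated convergence. We first record an estimate. Suppose that, on variables with values in $d\mathbb Z$, the quantifier $\mathcal R$ depends only on $\mathcal E_\theta$, where $\theta\in\mathbb R$. Then

$$|\mathcal R(Z)-\mathcal E_\theta(Z)|\le2d\quad\text{for all }Z\in\mathcal L^\infty. \tag{4.1}$$

Indeed, round $Z$ up to $d\mathbb Z$, and add $d\,1_A$ with $A$ growing continuously until $\mathcal E_\theta$ reaches a multiple $jd$ of $d$. The resulting variable has the same risk as the constant $jd$. So $\mathcal R(Z)\le jd\le\mathcal E_\theta(Z)+2d$. The other inequality is symmetric.

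An exponentially periodic $\mathcal R$ meets this hypothesis with $\theta\ne0$, because $\ell(z)=\ell(0)e^{\theta z}$ on $d\mathbb Z$. Take $Z_j=(\operatorname{sign}\theta)\,j\,1_{A_j}$ with $P(A_j)=j^{-2p}$. Then $Z_j\to0$ in $\mathcal L^p(P)$, while $|\mathcal E_\theta(Z_j)|\to\infty$. By (4.1) this contradicts continuity. Theorem 3 now gives (a).

In (b), we have $P'=P$ by (a). Apply Step 2 of the preceding proof to any two distinct types that belong to states and lie in the support. This time $k=1$. Step 4 would make $\mathcal R$ entropic, which has been excluded. So $\psi(z)=z+d$ for large $z$, and we may assume $d\ge0$.

If $d>0$, then $U(y+d)-U(y)$ is constant for every $U\in L$. Each $U$ is then affine on $K\cap d\mathbb Z$, so (3.2) and (R2) give (4.1) with $\theta=0$. The convex functional $\mathcal R-E_P$ would be bounded on all of $\mathcal L^\infty$ and hence zero, contrary to assumption. Thus $d=0$.

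It follows that, outside a null set, any two of the functions $\chi_\omega^{-1}$ agree for large arguments. By Theorem 1 they are analytic on their domains, which are intervals unbounded above. They therefore agree wherever both are defined, and together they define $\phi$. □

Part (a) covers every superquantile at a level in $(0,1)$. It also covers every finite, convex, lower semicontinuous, law-invariant quantifier on $\mathcal L^2(P)$ other than the expectation. For all of these, no assignment of state-dependent regret satisfying (v3) can make one nominal probability look like another. Under the conditions in (b), the state dependence of regret is itself determined by the preferences, up to a common change of scale.

There is also a consequence for the passage from utility to risk. The formula $\min_C\{C+\mathcal V(X-C)\}$ uses the numerical values of $\mathcal V$, whereas choices reveal only its ordering. For the strict, normalized models of Theorem 2, the ordering determines those values up to one positive factor whenever the invariances (2.10) are absent. The derived risk quantifier is then determined by the decision maker's preferences and that one unit of measurement.

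Some restriction like strictness is necessary in Section 2, since the worst-case quantifier commutes with every continuous increasing transformation that is the same in all states. We do not know whether (v2) can be weakened to continuity in Theorem 1. We have also not treated the identification of probability when regret is bounded above.

## References

[1] Alper, T. M., "A classification of all order-preserving homeomorphism groups of the reals that satisfy finite uniqueness," *J. Mathematical Psychology* **31** (1987), 135–154.

[2] Ben-Tal, A., and Teboulle, M., "An old-new concept of convex risk measures: the optimized certainty equivalent," *Mathematical Finance* **17** (2007), 449–476.

[3] Cerreia-Vioglio, S., Hansen, L. P., Maccheroni, F., and Marinacci, M., "Making decisions under model misspecification," arXiv:2008.01071.

[4] Chandrasekher, M., Frick, M., Iijima, R., and Le Yaouanq, Y., "Dual-self representations of ambiguity preferences," *Econometrica* **90** (2022), 1029–1061.

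[5] Chew, S. H., and Wang, W., "On the robustness of indeterminacy in subjective probability," *Economics Letters* **188** (2020).

[6] Gilboa, I., and Schmeidler, D., "Maxmin expected utility with non-unique prior," *J. Mathematical Economics* **18** (1989), 141–153.

[7] Hill, B., "A non-Bayesian theory of state-dependent utility," *Econometrica* **87** (2019), 1341–1366.

[8] Karni, E., and Schmeidler, D., "An expected utility theory for state-dependent preferences," *Theory and Decision* **81** (2016), 467–478.

[9] Kirillov, A. A., Ovsienko, V. Yu., and Udalova, O. D., "Identities in the Lie algebra of vector fields on the real line," *Selecta Mathematica Sovietica* **10** (1991), 7–17.

[10] Liebrich, F.-B., "Are reference measures of law-invariant functionals unique?" *Insurance: Mathematics and Economics* **118** (2024), 129–141.

[11] Lundberg, A., "On the functional equation $f(\lambda(x)+g(y))=\mu(x)+h(x+y)$," *Aequationes Mathematicae* **16** (1977), 21–30.

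[12] Maccheroni, F., Marinacci, M., and Rustichini, A., "Ambiguity aversion, robustness, and the variational representation of preferences," *Econometrica* **74** (2006), 1447–1498.

[13] Machina, M. J., "'Expected utility' analysis without the independence axiom," *Econometrica* **50** (1982), 277–323.

[14] Mononen, L., "State dependent utility and ambiguity," Working Paper 738, Center for Mathematical Economics, Bielefeld University.

[15] Rockafellar, R. T., "Risk and utility in the duality framework of convex analysis," manuscript, July 2018.

[16] Schaefer, H. H., *Topological Vector Spaces*, Springer-Verlag, 1971.

[17] Schervish, M. J., Seidenfeld, T., and Kadane, J. B., "State-dependent utilities," *J. American Statistical Association* **85** (1990), 840–847.

[18] Strzalecki, T., "Axiomatic foundations of multiplier preferences," *Econometrica* **79** (2011), 47–73.
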